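# Diffusion on a Cycle: Universal Approximation by Sparse Transformers with Logarithmically Many Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention diffusion replaces a sparse attention matrix by $K$ steps of personalized PageRank, without adding parameters. The resulting model, Diffuser, is a universal approximator. However, its depth bound is polynomial in $1/\epsilon$, with an exponent proportional to the sequence length $n$ times the token dimension $d$. For ordinary softmax Transformers of fixed width, such growth is unavoidable. We show that diffusion removes it. For $d\ge2$ and large $K$, a Diffuser with one head of size two and four hidden units approximates every Hölder sequence-to-sequence function with $O(\log(1/\epsilon))$ layers, of which only $O(1)$ use attention. This is possible exactly when the attention graph is strongly connected and is not a tree. We also determine the trade-off between depth and diffusion: over a wide range of $K$, the optimal error of $L$ layers on $s$-Hölder functions is $\Theta((L^2\log K)^{-s/nd})$. The gain comes from complex eigenvalues of the attention matrix, and it disappears if PageRank is computed exactly.

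## 1 Introduction

Sparse Transformers restrict attention to the edges of a graph. Feng et al. (2022) proposed Diffuser, which propagates values along this graph for $K$ steps inside each layer. Their main theorem states that Diffuser approximates every continuous sequence-to-sequence function in $L^q$, and they argue that it needs fewer layers than other sparse Transformers. Three questions remain.

**Total depth.** At input resolution $\delta$, their contextual mapping uses $1/\delta+1$ attention layers. It is followed by the value mapping of Yun et al. (2020a,b), which takes on the order of $n\delta^{-nd}$ feed-forward layers. Diffusion does not shorten this dominant part.

**Separation from other Transformers.** A comparison of two constructions does not show that one model needs fewer layers than another. That requires an upper bound for Diffuser below a lower bound for attention without diffusion.

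**Role of the sparse pattern.** Their theorem assumes a Hamiltonian path, and its proof also uses a global token. It does not identify the graphs on which diffusion helps.

**Proposed work.** We reduce the total depth to $O(nd\log(1/\delta))$ and the number of attention layers to an absolute constant. The architecture is unchanged: it has softmax attention, ReLU units, residual connections, token dimension $d$ and any fixed teleport probability. This is exponentially fewer layers than any fixed-width Transformer without diffusion requires, even with full attention. The key idea is that a random walk with a drift around a cycle oscillates. The oscillation survives in the truncation error of PageRank, and a constant number of attention layers can extract it as a cosine. The cosine then reads the target function from the digits of one weight.

As in the original theorem, weights are unrestricted real numbers. The saving is in layers and parameters, not running time, because $K$ is exponential in the number of grid cells. We prove that so large a $K$ is necessary.

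## 2 Related Work

**Approximation by Transformers.** Universality was proved by Yun et al. (2020a) for full attention, and by Yun et al. (2020b) and Zaheer et al. (2020) for sparse attention. Kajitsuka and Sato (2024) reduced the number of full-attention layers to one. Cheng et al. (2025) showed that connectivity suffices for sparse patterns. These results leave the feed-forward part unbounded.

For $s$-Hölder targets, He et al. (2026) use $O(\epsilon^{-nd/s})$ layers and prove that $\Omega(\epsilon^{-nd/(4s)})$ are needed. Polynomial rates for masked attention are given by de Feo (2026), who also surveys rates up to the exponent $nd/(2s)$ known for deep ReLU networks (Yarotsky 2018). Looped Transformers have a fixed number of parameters, but repeat an entire layer polynomially often (Xu and Sato 2025). Our upper bound is exponentially below the lower bound of He et al.

**Periodic activations.** Yarotsky and Zhevnerchuk (2020) showed that ReLU together with a periodic activation needs only $O(\log^2(1/\epsilon))$ weights. See also Jiao et al. (2021) and Yarotsky (2021). With a specially designed activation that has a periodic branch, Li et al. (2026) obtain fixed-size Transformers, and a sharp law relating network width to weight magnitude. We take from this literature the idea of reading digits with a periodic function. Our model has no periodic activation, and our contribution is to show when and how strongly diffusion supplies one. A logarithmic dependence of VC dimension on the length of a linear recurrence appears in Dasgupta and Sontag (1996).

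## 3 Diffuser: Model and Notation

### Preliminaries

An input is a matrix $X\in\mathbb D=[0,1]^{d\times n}$ whose columns are tokens, and $N=nd$. We write $|X|$ for the largest absolute entry. Logarithms are to base 2. For functions on $\mathbb D$, let

$$d_q(f,g)=\Big(\int_{\mathbb D}\|f(X)-g(X)\|_q^q\,dX\Big)^{1/q},\qquad \omega_f(\delta)=\sup_{|X-X'|\le\delta}|f(X)-f(X')|.$$

The attention graph $G$ has an edge $i\to j$ when $j\in Ne(i)$. We always assume $i\in Ne(i)$.

### Attention Diffusion

A head forms the stochastic matrix $A$ whose $i$-th row is the softmax of $\langle W_Qx_i,W_Kx_j\rangle$ over $j\in Ne(i)$. Fix $\alpha\in(0,1)$ and put $\beta=1-\alpha$. The iteration $Z_{(0)}=V$, $Z_{(t+1)}=\beta AZ_{(t)}+\alpha V$ gives $Z_{(K)}=p_K(A)V$, where

$$p_K(z)=\beta^Kz^K+\alpha\sum_{t<K}\beta^tz^t,\qquad (1-\beta z)\,p_K(z)=\alpha+\beta^{K+1}(1-z)z^K.\tag{1}$$

### Model Architecture

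A layer performs the two updates

$$x_i\leftarrow x_i+\sum_{\text{heads}}W_O\sum_jp_K(A)_{ij}W_Vx_j,\qquad x_i\leftarrow x_i+W_2\,\mathrm{ReLU}(W_1x_i+b_1)+b_2.$$

It has $h$ heads of size $m$ and $r$ hidden units. It is *active* if some $W_O$ is nonzero. The class $\mathcal D^{h,m,r}_{L,K}$ consists of stacks of at most $L$ layers applied to $X+E$, where $E$ is a trainable position embedding. Our constructions use no biases in attention, and our lower bounds allow them.

## 4 Theoretical Expressive Power of Attention Diffusion

We first show that logarithmic depth suffices. We then determine how much diffusion is needed, and finally show when diffusion cannot give this gain.

### Diffuser as Logarithmic-Depth Approximators

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $d\ge2$ and let $G$ satisfy Assumption 1. Let $f:\mathbb D\to\mathbb D$ be continuous, let $1\le q<\infty$, and let $\delta=2^{-k}$ for an integer $k\ge1$. If $\log K\ge CNk2^{Nk}$, then some $g\in\mathcal D^{1,2,4}_{L,K}$ with*

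$$L\le C\,nd\log(1/\delta)$$

*and at most $C$ active layers satisfies $d_q(f,g)\le N^{1/q}(\omega_f(\delta)+2\delta)$.*

Other compact domains and ranges reduce to this case by continuous extension and rescaling. The condition on the pattern is as follows.

**Assumption 1.** *The graph $G$ is strongly connected and contains a simple directed cycle of length at least three.*

In a strongly connected graph every edge lies on a simple cycle. Such a graph therefore violates Assumption 1 only if it is an undirected tree, apart from its self-loops. Strong connectivity is necessary for universality, since otherwise some output token ignores some input token. Among strongly connected graphs with a Hamiltonian path, only the undirected path is excluded. Any sliding window of radius at least two, including Diffuser's, satisfies the assumption when $n\ge3$.

Extra token coordinates give uniform approximation.

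**Corollary 2.** *In the setting of Theorem 1, pad tokens to dimension $3d+3$ and read the output from $d$ fixed coordinates. If $\log K\ge CN(k+1)2^{N(k+1)}$, then $O(N^2k)$ layers achieve $\sup_{\mathbb D}|f-g|\le\omega_f(\delta)+2\delta$.*

Both results are proved in Appendix C, using Appendices A and B.

### Diffusion Steps as a Substitute for Layers

For $0<s\le1$, let $\mathcal H^s$ be the set of $f:\mathbb D\to\mathbb D$ with $\omega_f(\delta)\le\delta^s$ for all $\delta$. Define

$$\mathrm{Err}(L,K)=\sup_{f\in\mathcal H^s}\ \inf_{g\in\mathcal D^{h,m,r}_{L,K}}d_q(f,g).$$

In the next two theorems, the positive constants depend only on $n,d,h,m,r,s,q$.

**Theorem 3.** *(a) For every $G$ and all $L,K\ge1$,*

$$\mathrm{Err}(L,K)\ge c\,(L^4+L^2\log K)^{-s/N}.$$

*(b) Let $d,m\ge2$ and $r\ge4$, and let $G$ satisfy Assumption 1. If $L\ge L_0$ and $L^2\le\log K\le2^{cL}$, then*

$$\mathrm{Err}(L,K)=\Theta\big((L^2\log K)^{-s/N}\big).$$

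In particular, if $L$ is a sufficiently large multiple of $\log(1/\epsilon)$, the least $K$ that achieves error $\epsilon$ satisfies $\log K=\Theta(\epsilon^{-N/s}/L^2)$.

### Cycles as the Source of the Gain

**Theorem 4.** *In each of the following cases, $L$ layers have worst-case error at least $cL^{-4s/N}$ on $\mathcal H^s$, with $c$ independent of $K$:*

1. *there is no diffusion, so that $A$ replaces $p_K(A)$, and $G$ is arbitrary;*
2. *PageRank is exact, so that $\alpha(I-\beta A)^{-1}$ replaces $p_K(A)$, and $G$ is arbitrary;*
3. *$G$ is an undirected tree;*
4. *$G$ is undirected, and either $d=1$ or queries equal keys in every head.*

Case 1 is essentially the bound of He et al. (2026) and is included for comparison. Cases 3 and 4 show that neither the cycle nor the condition $d\ge2$ can be dropped from Theorem 1. Theorems 3 and 4 are proved in Appendix D.

For $d\ge2$, with $K$ chosen freely as a function of $\epsilon$, we obtain the following classification.

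| Attention graph | Layers for error $\epsilon$ on $\mathcal H^s$ |
|---|---|
| Not strongly connected | no depth suffices for small $\epsilon$ |
| Undirected tree | $\Omega(\epsilon^{-nd/(4s)})$ |
| Every other graph | $O(\log(1/\epsilon))$ |

## 5 Conclusion

Truncated attention diffusion lowers the depth needed for Hölder approximation from polynomial to logarithmic. It does so on every strongly connected pattern except trees. In the range of Theorem 3(b), accuracy is governed by $L^2\log K$. We have not shown that logarithmic depth is necessary when $K$ is unrestricted, and we make no claim about training or finite precision.

# Appendix

In Appendices A–C, all implied constants are absolute, $d\ge2$, and $G$ satisfies Assumption 1. Fix a cycle $c_0\to c_1\to\dots\to c_{\ell-1}\to c_0$ with $3\le\ell\le n$. We assume $K\ge\max(K_0,n^{10})$ for a large absolute constant $K_0$. The hypotheses of our upper bounds imply this.

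## A Diffusion Analysis on a Cycle

Let $\xi=e^{2\pi\mathrm i/\ell}$. Consider the walk on the cycle that stays in place with probability $1/(1+e^t)$ and otherwise advances. The vector $(\xi^j)_j$ is an eigenvector of this walk, with eigenvalue

$$\lambda(t)=\frac{1+\xi e^t}{1+e^t}.$$

**Lemma 5.**

*(a) As $t\to-\infty$, we have $e^{-t}\,\mathrm{Im}\,p_K(\lambda(t))\to p_K'(1)\sin(2\pi/\ell)>0$.*

*(b) For all real $t$,*
$$\beta^{K+1}(1-\xi)\lambda(t)^K=(\alpha e^{-t}+1-\beta\xi)\,p_K(\lambda(t))-\alpha(1+e^{-t}).$$

*(c) There are $\Gamma,\gamma>0$ and $w\in\mathbb C$ such that, for all $|x|\le K^{1/10}$, the number $R=1+x/(2\Gamma)$ satisfies $|R-1|<n^{-2}$ and*
$$\big|R\,\mathrm{Re}\big(w\lambda(\gamma R^2)^K\big)-\cos x\big|\le K^{-1/10}.$$

**Proof.** Part (a) follows from $p_K(1)=1$ and $\lambda(t)=1+(\xi-1)e^t+O(e^{2t})$. For (b), put $z=\lambda(t)$ in the second identity of (1) and multiply by $1+e^{-t}$.

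For (c), let $\vartheta=\tan(\pi/\ell)\ge1/n$. Then $\lambda(0)=(1+\xi)/2\ne0$ and
$$\lambda(t)/\lambda(0)=1+\mathrm i\vartheta\tanh(t/2).$$
Take $\Gamma=K^{1/3}$, $\gamma=2\Gamma/(K\vartheta)$ and $w=e^{-\mathrm i\Gamma}\lambda(0)^{-K}$. We have $|R-1|\le K^{-7/30}/2<n^{-2}$. Since $|\tanh v-v|\le v^2$,
$$\lambda(\gamma R^2)/\lambda(0)=1+\mathrm i\Gamma R^2/K+O(n\Gamma^2/K^2).$$
As $n\Gamma^2/K\le K^{-7/30}$, the $K$-th power of this ratio is $e^{\mathrm i\Gamma R^2}+O(K^{-7/30})$. Finally, $\Gamma R^2-\Gamma=x+x^2/(4\Gamma)=x+O(K^{-2/15})$. The total error is $O(K^{-2/15})$, which is at most $K^{-1/10}$ for $K\ge K_0$. ∎

## B Computation on a Sparse Pattern

### Registers and Instructions

We call the entries of a state $Y\in\mathbb R^{d\times n}$ *registers*. There are $N\ge6$ of them. Let $E_T$ be the matrix whose $i$-th column is $Ti\,e_1$.

**Definition 1.** An *instruction* is a continuous map $\Phi:U\to\mathbb R^{d\times n}$ on an open set of states. It has *cost* $(L,a)$ if the following holds for every compact $S\subset U$, every $\eta>0$ and all sufficiently large $T$. Some stack of at most $L$ layers with $(h,m,r)=(1,2,4)$, at most $a$ of them active, maps $Y+E_T$ to within $\eta$ of $\Phi(Y)+E_T$ for all $Y\in S$.

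We use two rules.

- **Composition.** Costs add under composition. To see this, approximate the second instruction on a compact neighborhood of $\Phi(S)$ and use its uniform continuity there.
- **Limits.** Suppose that on each compact subset of its domain, $\Phi$ is a uniform limit of instructions of cost $(L,a)$. Then $\Phi$ has cost $(L,a)$.

The number $K$ stays fixed in every limit.

Let $u$ be a linear functional on tokens and let $\varphi$ be an affine function. On a compact set where $u\ne\theta$, for large $\Lambda$,
$$\mathrm{ReLU}(\Lambda(u-\theta)+\varphi)-\mathrm{ReLU}(\Lambda(u-\theta))=\varphi\,\mathbf 1\{u>\theta\}.$$
Hence one inactive layer with four hidden units computes
$$x\mapsto x+v\,\varphi(x)\,\mathbf 1\{\theta<u(x)<\theta'\}\tag{2}$$
on any compact set where $u\notin\{\theta,\theta'\}$. For large $T$, the slab $|x_1-Ti|<T/2$ selects token $i$. In particular, $n$ such layers remove $E_T$.

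**Lemma 6.** *The following instructions have the stated costs.*

*(a) (Local updates.) At one token $i$, "if $y_{a,i}>\theta$, add $v\varphi(y_i)$ to $y_i$", defined where $y_{a,i}\ne\theta$, costs $(O(1),0)$. The test may be reversed or omitted. The parallel update "at every token, if $y_{2,i}>\theta$, subtract $\theta$ from $y_{2,i}$" has the same cost.*

*(b) (Digits.) Let $x,y$ be distinct registers of one token, with $x\in(0,2^b)\setminus\mathbb Z$. At cost $(O(b),0)$ we can replace $x$ by its fractional part and either add $c\lfloor x\rfloor$ to $y$ or multiply $y$ by $B^{\lfloor x\rfloor}$, for any constants $c$ and $B>0$. We can also transfer only a leading group of binary digits.*

*(c) (Gather and broadcast.) For a nonempty set $I$ of tokens and constants $a_j$, adding $\sum_{j\in I}a_jy_{2,j}$ to one register $y_{1,i}$ costs $(O(|I|),1)$. So does adding $a_iy_{2,j}$ to $y_{1,i}$ for all $i\in I$, with $j$ fixed.*

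**Proof.** (a) A test on the first coordinate is (2) with thresholds $Ti+\theta$ and $T(i\pm\frac12)$. Updates without a test include scaling a register, clearing it, and swapping two coordinates of a token. Swaps give tests on the other coordinates. The parallel update is (2) with $u(x)=x_2$ and large $\theta'$.

(b) For $t=b-1,\dots,0$, test whether $x>2^t$. If so, add $c2^t$ to $y$ or multiply $y$ by $B^{2^t}$, and then subtract $2^t$ from $x$. Stopping early transfers only the leading digits.

(c) Take $W_Q=0$. Then $P=p_K(A)$ is constant, and all its entries are positive because $G$ is strongly connected and $K\ge n-1$. One layer adds $\kappa^2\sum_jP_{ij}y_{2,j}$ to $y_{1,i}$ for every $i$. We scale some registers before this layer and undo the scaling after it. We may assume that the constants are nonzero.

- To gather, scale the target $y_{1,i}$ by $\kappa$ and each source $y_{2,j}$ by $a_j/(\kappa P_{ij})$.
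- To broadcast, scale the source by $1/\kappa$ and each target $y_{1,i}$ by $\kappa P_{ij}/a_i$.

In both cases the result converges locally uniformly to the desired instruction as $\kappa\to0$. ∎

By (a) and (c), adding a multiple of any register to any other costs $(O(1),1)$. Three such additions and a sign change exchange two registers. So an instruction on two registers can be applied to any pair at an extra cost of $(O(1),O(1))$.

### Extracting a Cosine

A continuous function $\varphi$ on an open interval has *price* $t$ if, for any distinct registers $x,y$, the instruction $y\leftarrow y+\varphi(x)$ costs $(tn,t)$. Affine functions have price $O(1)$, and locally uniform limits preserve price.

If $\varphi$ and $\psi$ have price $t\ge1$, their linear combinations have price $O(t)$. So does $\varphi\circ\psi$, where defined. For this we borrow a third register $z$ and restore it, in the spirit of Ben-Or and Cleve (1992):
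$$z\leftarrow\kappa z,\quad z\leftarrow z+\psi(x),\quad y\leftarrow y+\varphi(z),\quad z\leftarrow z-\psi(x),\quad z\leftarrow z/\kappa.$$
This adds $\varphi(\psi(x)+\kappa z)$ to $y$ and changes nothing else. Now let $\kappa\to0$.

**Lemma 7.** *For all $\gamma\in\mathbb R$ and $w\in\mathbb C$, the function*
$$F_{\gamma,w}(R)=R\,\mathrm{Re}\big(w\,p_K(\lambda(\gamma R^2))\big),\qquad|R-1|<n^{-2},$$
*has price $O(1)$.*

**Proof.** After exchanges, the source $R$ and the target $y$ are the first and second coordinates of token $c_0$. Regard the first two coordinates of token $i$ as a complex number $z_i$. Call a state *ideal* if $z_{c_j}=R\xi^j$ on the cycle and $z_i$ is the real number $i/(8n)$ for every other token $i$.

*Approaching an ideal state.* Define $\Psi_\kappa$ as follows. It multiplies $y$ by $\kappa^2$. At each token other than $c_0$, it multiplies $z_i$ by $\kappa$ and adds the ideal value. This takes two broadcasts from $R$, so $\Psi_\kappa$ and its inverse cost $(O(n),O(1))$. As $\kappa\to0$, the state $\Psi_\kappa(Y)$ tends to an ideal state, uniformly on compact sets.

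*Removing and restoring positions.* Near an ideal state, we can remove $E_T$, apply an attention update with small output, and restore $E_T$, all at cost $(O(n),1)$. To restore the offset of $c_j$, use (2) with the slab
$$|\mathrm{Re}(\xi^{-j}z)-1|<2n^{-2}.$$
In an ideal state this slab contains $c_j$. On the other cycle tokens the functional is at most $(1+n^{-2})(1-8n^{-2})<1-7n^{-2}$, because $\cos(2\pi/\ell)\le1-8/\ell^2$. Off the cycle it is at most $1/8$. A token whose offset is already restored stays outside the slab, since its functional is either unchanged or of order $T$. These separations persist near ideal states. Once the cycle is restored, the remaining tokens are separated by their first coordinates.

*The head.* Put $\gamma'=\gamma/(2\sin(\pi/\ell))$. Use the query $\Lambda e^{\mathrm i(\pi/\ell+\gamma'/\Lambda)}z_i$, the key $z_j$ and the value $\mathrm{Re}(wz_j)$. Add $\kappa^2$ times the head's output to the second coordinate. Apply this update between $\Psi_\kappa$ and $\Psi_\kappa^{-1}$.

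The register $R$ is unchanged, $y$ receives the output at $c_0$, and every other register changes by $O(\kappa)$. Let $H_\Lambda(R)$ be the output at $c_0$ in the ideal state. Letting $\kappa\to0$ shows that $H_\Lambda$ has price $O(1)$.

*The limit $\Lambda\to\infty$.* In the ideal state, the score from $c_j$ to $c_{j'}$ is
$$\Lambda R^2\cos\big((2(j-j')+1)\pi/\ell+\gamma'/\Lambda\big).$$
For $j'=j$ and $j'=j+1$, this is $\Lambda R^2\cos(\pi/\ell)$ up to a term bounded in $\Lambda$. The second of these scores minus the first equals
$$2\Lambda R^2\sin(\pi/\ell)\sin(\gamma'/\Lambda)\to\gamma R^2.$$
Every other score in row $c_j$ is smaller by a positive multiple of $\Lambda$. For tokens off the cycle, this follows from $R/8<R^2/2\le R^2\cos(\pi/\ell)$.

The cycle rows of $A$ therefore converge to the walk of Appendix A with $t=\gamma R^2$. Since $A$ is stochastic, induction on $\nu\le K$ gives $(A^\nu z)_{c_j}\to R\,\lambda(\gamma R^2)^\nu\xi^j$, uniformly in $R$. Thus $H_\Lambda\to F_{\gamma,w}$. ∎

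**Lemma 8.** *Some function $\chi$ of price $O(1)$ satisfies $|\chi(x)-\cos x|\le K^{-1/10}$ for $|x|<K^{1/10}$.*

**Proof.** If $R=1+x/(2\gamma)$, then $\gamma R^2=\gamma+x+x^2/(4\gamma)$. By Lemma 5(a), as $\gamma\to-\infty$, the function $e^{-\gamma}F_{\gamma,-\mathrm i}(1+x/(2\gamma))$ converges locally uniformly to a positive multiple of $e^x$. So $e^x$ has price $O(1)$. So does
$$x^2=\lim_{\eta\to0}(e^{\eta x}+e^{-\eta x}-2)/\eta^2.$$
By polarization, the product of two functions of price $O(1)$ has price $O(1)$.

Now take $\Gamma,\gamma,w$ and $R=1+x/(2\Gamma)$ from Lemma 5(c). Define $\chi(x)=R\,\mathrm{Re}(w\lambda(\gamma R^2)^K)$ and $w'=w/(\beta^{K+1}(1-\xi))$. Lemma 5(b) gives
$$\chi(x)=e^{-\gamma R^2}F_{\gamma,\alpha w'}(R)+F_{\gamma,(1-\beta\xi)w'}(R)-\alpha\,\mathrm{Re}(w')\,R\,(1+e^{-\gamma R^2}).$$
This is a formula of fixed size in functions of price $O(1)$. ∎

## C Diffuser as Logarithmic-Depth Approximators

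### Proof of Theorem 1

#### Step 1: Reducing the target to a table

Divide $\mathbb D$ into $M=2^{Nk}$ cells of side $\delta$. Call $X$ *regular* if none of its entries lies in $\delta\mathbb Z$. With $\nu(a,i)=(i-1)d+a-1$, the cell of a regular $X$ has index
$$j(X)=\sum_{a,i}2^{k\nu(a,i)}\lfloor2^kX_{a,i}\rfloor.$$
Let $X^{(j)}$ be the center of cell $j$. For an output precision $1\le k'\le k$, define
$$u_{a,i}(j)=\min\big\{\lfloor2^{k'}f(X^{(j)})_{a,i}\rfloor,\ 2^{k'}-1\big\},\qquad\tau(j)=\sum_{a,i}2^{k'\nu(a,i)}u_{a,i}(j).$$
For Theorem 1 we take $k'=k$.

To compute the index, do the following in each token.

1. Multiply all coordinates by $2^k$.
2. For $a=2,\dots,d$, add $2^{k(a-1)}\lfloor y_a\rfloor$ to $y_1$ and clear $y_a$.
3. Now $y_1$ is a non-integer in $(0,2^{dk})$. Add $\lfloor y_1\rfloor$ to $y_2$ and clear $y_1$.

A gather with coefficients $2^{kd(i-1)}$ puts $j(X)$ into $y_{1,1}$. We then clear the other registers. The total cost is $(O(Nk),1)$.

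#### Step 2: Reading the table using attention diffusion

We include a parameter $J$ for use in Theorem 3.

**Lemma 9.** *Let $J,Q,b\ge1$ be integers and let $\tau:\{0,\dots,J^2Q-1\}\to\{0,\dots,2^b-1\}$. Suppose $\log K\ge C_1bQ$, where $C_1$ is a suitable absolute constant. Then an instruction of cost $(O(nJ+b+\log Q),O(J))$ maps three registers from $(j,0,0)$ to $(\tau(j),0,0)$ for every $j$, and preserves all other registers.*

**Proof.** Put $B=2^{b+5}$ and choose $C_1$ so that $K^{1/10}>2\pi B^Q$. Write $j=(j_1J+j_2)Q+j_3$ with $0\le j_1,j_2<J$ and $0\le j_3<Q$.

Fix $(j_1,j_2)$. For each $j_3$, choose a digit $a_{j_3}\in\{0,\dots,B-1\}$ with
$$\big|\cos(2\pi a_{j_3}/B)-2^{-b}(\tau(j)+\tfrac12)\big|\le2\pi/B.$$
Let $I_{j_1,j_2}\subset[0,1]$ be the closed interval of length $B^{-Q}$ with left endpoint $\sum_{t<Q}a_tB^{-t-1}$. For $y$ in this interval, $B^{j_3}y$ lies in $[a_{j_3}/B,(a_{j_3}+1)/B]$ modulo 1. By Lemma 8,
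$$\big|2^b\chi(2\pi B^{j_3}y)-\tau(j)-\tfrac12\big|\le2^b(4\pi+1)/B<\tfrac12.\tag{3}$$

Define $\psi(y)=2\chi(2\pi B^Qy)$ on $[0,1]$. On each interval $I_{j_1,j_2}$, the argument of $\chi$ covers a full period of the cosine. The intermediate value theorem gives $\psi(I_{j_1,j_2})\supset[0,1]$. Choosing preimages backwards, we find for each $j_1$ a number $v_{j_1}$ whose iterates satisfy $\psi^t(v_{j_1})\in I_{j_1,t}$ for $0\le t<J$.

Name the registers $x,y,z$. Add $\frac12$ to $x$ and $v_0$ to $y$, and run the following program.

1. For $t=1,\dots,J-1$: if $x>JQ$, subtract $JQ$ from $x$ and add $v_t-v_{t-1}$ to $y$. Afterwards $y=v_{j_1}$ and $x=j_2Q+j_3+\frac12$.
2. Repeat $J-1$ times: add $\psi(y)-y$ to $z$; if $x<Q$, clear $z$; add $z$ to $y$; clear $z$; if $x>Q$, subtract $Q$ from $x$. Afterwards $y=\psi^{j_2}(v_{j_1})\in I_{j_1,j_2}$ and $x=j_3+\frac12$.
3. Multiply $y$ by $B^{\lfloor x\rfloor}$, and add $2^b\chi(2\pi y)$ to $z$.
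4. Clear $x$, add $\lfloor z\rfloor$ to $x$, and clear $y$ and $z$.

By (3), the number $z$ in the last step is a non-integer with floor $\tau(j)$. No test meets its threshold, and every argument of $\chi$ lies in its domain. Lemmas 6 and 8 give the cost. ∎

For Theorem 1, apply the lemma with $J=1$, $Q=M$ and $b=Nk$. The cost is $(O(Nk),O(1))$.

#### Step 3: Decoding the output and passing to a network

Broadcast $\tau(j)+\frac12$ with coefficients $2^{-k'd(i-1)}$, clear the source, and swap the first two coordinates of each token. Each $y_{2,i}$ is now a non-integer in $(0,2^{Nk'})$. Apply the parallel update of Lemma 6(a) with $\theta=2^t$ for $t=Nk'-1,\dots,dk'$. Then
$$\lfloor y_{2,i}\rfloor=\sum_a2^{k'(a-1)}u_{a,i}(j).$$
In each token, swap back and transfer the digit groups $u_{d,i},\dots,u_{2,i}$ to coordinates $d,\dots,2$. The first coordinate is left in $(u_{1,i},u_{1,i}+1)$. Multiply all registers by $2^{-k'}$. The result is within $2^{-k'}$ of $f(X^{(j)})$, and decoding costs $(O(Nk),1)$.

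Let $S\subset\mathbb D$ be a compact set of regular inputs and let $\eta>0$. Apply Definition 1 to the composite instruction, with position embedding $E=E_T$. Append $n$ layers that remove $E_T$. Then append $d$ layers that clip the coordinates to $[0,1]$, using $x\mapsto x+\mathrm{ReLU}(-x)-\mathrm{ReLU}(x-1)$. The resulting Diffuser satisfies
$$g(\mathbb D)\subset\mathbb D,\qquad|f-g|\le\omega_f(\delta)+2^{-k'}+\eta\quad\text{on }S.\tag{4}$$
It has $O(Nk)$ layers, of which $O(1)$ are active. Outside $S$ the error is at most 1. Taking $\eta$ and the measure of $\mathbb D\setminus S$ small enough proves Theorem 1. ∎

### Proof of Corollary 2

We use the classical device of $N+1$ shifted grids. Put $\mu=\delta/(2N+2)$. For $\sigma=0,\dots,N$, let $X^\sigma$ be $X$ with $2\mu\sigma$ added to every entry. Let $\rho^\sigma_{a,i}$ be the distance from $X^\sigma_{a,i}$ to $\delta\mathbb Z$. Each entry has $\rho^\sigma_{a,i}<\mu$ for at most one $\sigma$. So for every $X$ there is a $\sigma$ with $\rho^\sigma_{a,i}\ge\mu$ for all $a,i$.

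Regard $f(X)$ as a function of $X^\sigma/2$, extended to $\mathbb D$ by clipping $X$. Apply (4) to this function at resolution $\delta/2$. We obtain a function $g_\sigma$ of $X$ with values in $\mathbb D$, which is within $\omega_f(\delta)+2\delta$ of $f$ whenever all $\rho^\sigma_{a,i}\ge\mu/2$.

The folds $x\mapsto|x-2^{-t}|$ for $t=0,\dots,k$, followed by $x\mapsto\delta/2-|x-\delta/2|$, compute each $\rho^\sigma_{a,i}$ in $O(k)$ layers. Let $P$ be the positive matrix from Lemma 6(c). One active layer then gives token $i$ the penalty
$$\pi_i^\sigma=\frac1{\min P}\sum_jP_{ij}\sum_a\mathrm{ReLU}(2-2\rho^\sigma_{a,j}/\mu)\ge0.$$
The penalty vanishes if all distances are at least $\mu$. It is at least 1 if some distance is below $\mu/2$. Hence
$$g_{a,i}=\max\Big\{0,\ \max_\sigma\big((g_\sigma)_{a,i}-\pi^\sigma_i\big)\Big\}$$
is within $\omega_f(\delta)+2\delta$ of $f_{a,i}$ everywhere.

Process the shifts in turn. Use $d$ coordinates each for the input, the running maximum and the computation of $g_\sigma$. One more coordinate stores the position $i$, from which each $E_T$ is added, and two are used for the penalty. Each shift takes $O(Nk)$ layers. ∎

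## D Optimality of the Rates

In this appendix, constants may depend on $n,d,h,m,r,s,q$.

### Proof of the Upper Bound in Theorem 3(b)

We compress the table by storing increments, as in Yarotsky (2018) and Li et al. (2026), and by tabulating all short blocks, as in Arlazarov et al. (1970).

Let $k\ge8$ and $k'=\lceil sk\rceil$. Choose a power of two $H\in(k/8,k/4]$. Divide the indices into blocks $\{j_0,\dots,j_0+H-1\}$, where $H$ divides $j_0$. Consecutive cells in a block are adjacent, so each $u_{a,i}$ changes by at most 2 between them. The *pattern* $(\tau(j_0+t)-\tau(j_0))_{t<H}$ therefore takes at most $5^{NH}\le M^{3/4}$ values.

We use two tables.

- The first maps a block to an integer that encodes $\tau(j_0)$ and the number of its pattern. It has $M/H$ entries.
- The second maps a pattern number and an offset $t$ to the corresponding increment plus $M$. It has at most $HM^{3/4}$ entries.

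All entries have $O(k)$ bits, so each table has $O(M)$ bits in total.

Two lookups and $O(k)$ further layers compute $\tau(j)$. Integers are split by Lemma 6(b) after adding $\frac12$. Five registers suffice: three for the lookups, one for the offset and one for $\tau(j_0)$. In Lemma 9, take $Q$ to be the number of entries divided by $J^2$, rounded up, and pad the table with zeros. Together with Steps 1 and 3, this gives error $O(2^{-sk})$ with $O(J+k)$ layers, provided
$$\log K\ge C(M/J^2+k).$$

Take $J=\lfloor c_1L\rfloor$, and let $k$ be the largest integer with $2^{Nk}\le c_2L^2\log K$. Here $c_1$ is small, and $c_2$ is small in terms of $c_1$. Since $\log K\le2^{cL}$, we have $k\le2\log L+cL$. So the depth is at most $L$ when $c$ is small and $L$ is large. Since $\log K\ge L^2$, we have $k\le2\log\log K$, and the condition on $K$ holds. The error is $O((L^2\log K)^{-s/N})$. Part (a) gives the matching lower bound, because $L^4\le L^2\log K$. ∎

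### Proof of Theorems 3(a) and 4

We follow the method of Karpinski and Macintyre (1997), using two published results.

**Fact 1** (Khovanskii 1991; Gabrielov and Vorobjov 2004, Corollary 3.3). *Consider finitely many polynomials of degree at most $\Delta$ in $u_1,\dots,u_v,e^{u_1},\dots,e^{u_p}$, where $p\le v$. Their common zero set in $\mathbb R^v$ has at most $2^{C_\Delta(p^2+v+p\log v)}$ connected components.*

**Fact 2** (Anthony and Bartlett 1999, Theorem 7.6). *Let $\varphi_1,\dots,\varphi_t$ be smooth functions on $\mathbb R^W$, with $t\ge W$. Suppose every intersection of at most $W$ of their level sets has at most $\mathcal B$ connected components, where $\mathcal B\ge1$. Then $(\mathbf 1\{\varphi_i\ge0\})_{i\le t}$ takes at most $\mathcal B(et/W)^W$ values.*

Let $D$ be the VC dimension of the classifiers $X\mapsto\mathbf 1\{g(X)_{1,1}\ge\frac12\}$, for $g$ in the class under consideration.

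**Lemma 10.** *We have $D=O(L^4+L^2\log K)$. In the cases of Theorem 4, $D=O(L^4)$.*

**Proof.** Pad with identity layers, so that there are $L$ layers and $W=\Theta(L)$ parameters. Suppose that $D'\ge W$ inputs are shattered.

For each input, consider all $2^{rnL}$ ways to replace each ReLU evaluation by the identity or by zero. After such a replacement, the pre-activations and $g(X)_{1,1}-\frac12$ are smooth functions of the parameters. This gives $D'2^{O(L)}$ functions. Their signs determine the true ReLU states, layer by layer, and hence the classification. By Fact 2,
$$D'\le\log\mathcal B+O(L^2)+W\log(eD'/W),$$
so $D'=O(\log\mathcal B+L^2)$.

An intersection of at most $W$ level sets involves at most $W$ forward passes, and thus $O(L^2)$ evaluations of a head. We introduce a variable for each intermediate quantity. The intersection becomes the projection of a zero set as in Fact 1, with bounded degree. Projection does not increase the number of components. Softmax with scores $s_{ij}$ is described by
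$$A_{ij}\sum_{j'\in Ne(i)}e^{s_{ij'}}=e^{s_{ij}}\qquad(j\in Ne(i)).$$
It remains to describe the diffusion.

*General graphs.* We obtain $p_K(A)$ from the $K$-th power of the block matrix $\begin{pmatrix}\beta A&\alpha I\\0&I\end{pmatrix}$ by repeated squaring. In Fact 1 this gives $p=O(L^2)$ and $v=O(L^2\log 2K)$. Hence $\log\mathcal B=O(L^4+L^2\log K)$.

*Cases 1 and 2.* The output $Z$ is determined by $Z=AV$ or by $(I-\beta A)Z=\alpha V$. So $p,v=O(L^2)$ and $\log\mathcal B=O(L^4)$.

*Cases 3 and 4.* We first show that $A$ is similar to a real symmetric matrix. On a tree, choose a root and define positive weights outwards from it by $\pi_j=\pi_iA_{ij}/A_{ji}$. Then $\sqrt{\pi_i/\pi_j}\,A_{ij}$ is symmetric. In case 4, a score is a symmetric function of $(i,j)$ plus terms that depend on one index only. So $A_{ij}=a_iS_{ij}b_j$ with $S$ symmetric and $a_i,b_j>0$, and the same conjugation works with $\pi_i=b_i/a_i$.

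We may therefore introduce real variables satisfying
$$AU=U\,\mathrm{diag}(\mu),\qquad UU'=I,\qquad P=U\,\mathrm{diag}(\nu)\,U'.$$
Let $\iota\in\{1,2\}$ have the parity of $K$. For each eigenvalue, impose
$$\sigma_i^3=\sigma_i,\quad\mu_i=\sigma_ie^{t_i},\quad t_i'=Kt_i,\quad(1-\beta\mu_i)\nu_i=\alpha+\beta^{K+1}(1-\mu_i)\sigma_i^\iota e^{t_i'}.$$
These equations always have a solution. In every solution, $\sigma_i^\iota e^{t_i'}=\mu_i^K$ and $|\mu_i|\le1$, so (1) forces $P=p_K(A)$. The number $K$ occurs only in coefficients. Again $p,v=O(L^2)$, and $\log\mathcal B=O(L^4)$. ∎

The last step is a standard averaging argument; compare Siegel (2023).

**Lemma 11.** *The worst-case error on $\mathcal H^s$ is at least $c(D+1)^{-s/N}$.*

**Proof.** Divide $\mathbb D$ into $M=u^N$ equal cubes. For $\sigma\in\{\pm1\}^M$ and $X$ in cube $j$, define
$$f_\sigma(X)_{1,1}=\tfrac12+\tfrac12\sigma_j\,\mathrm{dist}(X,\text{boundary of cube }j)^s,$$
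and let the other entries be zero. Then $f_\sigma\in\mathcal H^s$. On the concentric subcubes of side $1/(2u)$, this entry differs from $\frac12$ by at least $\rho=(4u)^{-s}/2$. These subcubes have total measure $2^{-N}$.

Suppose every $f_\sigma$ has an approximant with error below $2^{-N}\rho/16$. Since $d_q$ dominates the $L^1$ error of one entry, each approximant misclassifies less than a $1/16$ fraction of the subcubes' measure.

Choose one point in each subcube, using a common uniformly random offset. For some offset, the fraction of misclassified points, averaged over $\sigma$, is at most $1/16$. For at least half of all $\sigma$, it is then at most $1/8$. A Hamming ball of radius $M/8$ has at most $2^{0.55M}$ elements. So the classifiers realize at least $2^{0.45M-1}$ labelings of these $M$ points.

Sauer's lemma bounds the number of labelings by $\sum_{t\le D}\binom Mt$. This forces $M\le C(D+1)$. Taking the least $u$ with $u^N>C(D+1)$ gives a contradiction, which proves the lemma. ∎

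Lemmas 10 and 11 prove Theorems 3(a) and 4. ∎
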